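\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Competing with Every Probabilistic Reward Machine:\\ Polynomial-Time Inference and Control for Arbitrary Non-Markovian Reward Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for inferring reward machines assume that a small machine generates the reward signal. We remove this assumption. For an arbitrary bounded, stochastic, history-dependent reward on a finite decision process, we learn in polynomial time a predictor whose error is within $\epsilon$ of that of the best $n$-state probabilistic reward machine. We also find in polynomial time a policy whose value is within $\epsilon$ of that of the best $n$-state controller covered by the exploration policy. The only data are pairs of exploratory episodes that share a prefix. As a special case, finite automata are agnostically learnable in polynomial time with membership queries under the uniform distribution. The same method learns halfspaces agnostically, and intersections of polynomially many halfspaces in the absence of noise, in polynomial time with queries under product distributions.
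\end{abstract}

\section{Introduction}

A reward machine summarizes the history of an agent in a finite state, so that a history-dependent task can be handled by ordinary reinforcement learning (RL) \cite{Icarte18}. Dohmen et al.\ \cite{Dohmen22} extended the model to stochastic signals by defining \emph{probabilistic reward machines} (PRMs), and adapted the $L^\star$ algorithm \cite{Angluin87} to infer them. Their analysis leaves three difficulties. It presupposes that some PRM encodes the signal exactly. It gives convergence in the limit, while the reported running time is exponential in the number of states. Finally, the learner must steer the environment along label sequences of its choice, which a stochastic environment may almost never produce.

The first difficulty is the most basic. A score given by a person or by a large program may be close to finite-state, but there is no reason for it to be exactly so. One would like to do as well as the best small machine \emph{whatever the signal is}. This is called agnostic learning. We know of no earlier polynomial-time agnostic learner even for deterministic automata, with uniformly random inputs and unrestricted membership queries.

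We give one, and it needs no steering. The learner runs a fixed exploration policy, copies the simulator at some time, and lets both copies finish. From polynomially many such \emph{forks}, and in polynomial time, it achieves the following for every bounded reward signal.
\begin{enumerate}
\item \emph{Inference.} It predicts the return of an exploratory episode as well as the best $n$-state PRM does, up to an additive $\epsilon$ (Theorem~\ref{thm:infer}). No determinism or separation of states is required, and the error of the best PRM may be large.
\item \emph{Control.} It finds a policy that is within $\epsilon$ of every $n$-state controller whose likelihood ratio against the exploration policy has second moment at most $C$ (Theorem~\ref{thm:control}). The cost is polynomial in $C$, and such a dependence is unavoidable.
\item \emph{Classical learning.} With membership queries, it reaches error $\opt+\epsilon$ for finite automata and for halfspaces. It also learns intersections of $k$ automata or halfspaces in time polynomial in $k$ (Theorems~\ref{thm:dfa} and~\ref{thm:half}).
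\end{enumerate}
The learner is improper: it builds a machine of polynomial size whose weights may be negative.

\subsection*{Related Work}

Query algorithms learn deterministic and weighted automata exactly \cite{Angluin87,Beimel00}. Known variants tolerate independent random errors \cite{Ron95}, or malicious errors at a cost polynomial in their number \cite{AKST97}. A constant fraction of all words is exponentially many errors. Guarantees for RL with an unknown automaton assume that the automaton exists \cite{Gaon20,Ronca21,Dohmen22}. Hidden Markov models and low-rank distributions can be learned from conditional samples \cite{Mahajan23,Liu25}. Golowich, Liu and Shetty \cite{GLS25} learn models of approximately low logit rank, but the approximation error is amplified polynomially in the rank and the length. In our inference bound the error of the best machine has coefficient one.

Fourier methods give polynomial-time query algorithms under the uniform distribution for parities \cite{GL89,KM93}, for DNF formulas \cite{Jackson97} and, agnostically, for decision trees \cite{GKK08}. For agnostic learning of halfspaces in Gaussian space of dimension $T$, the best query algorithm we know takes time $\mathrm{poly}(T)\,2^{\mathrm{poly}(1/\epsilon)}$ \cite{DKKTZ24}. For intersections of $k$ halfspaces on the uniform cube, the bounds we know are $(Tk/\epsilon)^{O(k)}$ with queries \cite{GKM12} and $T^{O(\log k/\epsilon^2)}$ without \cite{Kane14}.

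Our method builds on two earlier ideas. One is the two-point estimator of Goldreich and Levin \cite{GL89}, in the form given by Kushilevitz and Mansour \cite{KM93}. The other is successive spectral truncation, as used for tensor trains \cite{Oseledets11,Nouy19,MWZ24} and in quantum tomography \cite{Cramer10}. The closest result is the improper agnostic learner for matrix product states of Bakshi et al.\ \cite{Bakshi25}, which acts on copies of a quantum state. We take from it the principle that discarding small eigenvalues barely changes the correlation with any low-rank competitor. We show that the truncation can be carried out from classical forks in a Markovian environment, and inside a subspace whose elements can be rounded to policies. Our outer loop is the Frank--Wolfe method \cite{FW56}, and our linear view of policies is that of the sequence form \cite{Stengel96}. Branching rollouts are a familiar source of data in RL \cite{KMN99,Schulman15}.

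\section{Probabilistic Reward Machines and Arbitrary Signals}
\label{sec:model}

We use a finite-horizon version of the transition-Markov decision process (TMDP) of \cite{Dohmen22}, with a more general reward.

\begin{definition}[TMDP]
A TMDP consists of a finite state set $X$, an initial state $x_0$, a finite action set $A$, transition probabilities $P(x,a,x')$, a labelling of transitions, a horizon $T$, and a \emph{reward mechanism}. The mechanism has a private state $\xi_t$ in an arbitrary measurable space. The distribution of $\xi_t$ depends in any way on $\xi_{t-1}$ and the $t$-th transition, and private states have no effect on transitions. After $T$ transitions the mechanism reports a \emph{return} $r\in[0,1]$, which is a function of $\xi_T$.
\end{definition}

Since $\xi_t$ can store the whole history, every bounded random function of the trajectory is allowed.

Fix an exploration policy $\beta(a\mid x)$. A clock, or a finite memory for $\beta$, can be made part of $X$. A \emph{step} from $x$ is a pair $e=(a,x')$ with
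\[
p_x(e):=\beta(a\mid x)P(x,a,x')>0 .
\]
A \emph{run} $\omega=e_1\cdots e_T$ is a sequence of consecutive steps $e_t=(a_t,x_t)$ starting from $x_0$. Let $\mu$ be the distribution of runs under $\beta$. Inner products and norms of functions on runs are those of $L^2(\mu)$, and $f(\omega)=\E[r\mid\omega]$.

We often write $\omega=uv$, where the prefix $u$ has length $t$. Given $x_t=x$, the suffix $v$ is independent of $(u,\xi_t)$. We denote its distribution by $\mu_{t,x}$.

\begin{definition}[Fork]
A \emph{fork at time $t$} follows $\beta$ for $t$ steps, duplicates $(x_t,\xi_t)$, and completes the two copies independently under $\beta$. The learner sees the two runs $uv$, $uv'$ and their returns $r$, $r'$. It never sees a private state.
\end{definition}

Replaying the prefix $u$ with fresh reward randomness is also a fork, for the equivalent mechanism that stores the run and makes all its random choices at the end. In particular, when transitions are deterministic, a fork is just two ordinary episodes.

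\begin{definition}[PRM \cite{Dohmen22}]
An $n$-state PRM $H$ has an initial state, an $n\times n$ stochastic matrix for each label, and a real reward on each of its transitions. We write $f_H(\omega)$ for the expected sum of its rewards on the labels of $\omega$, and consider machines with $0\le f_H\le1$. We call $H$ \emph{deterministic} if all entries of its matrices are $0$ or $1$.
\end{definition}

\begin{example}
In the office gridworld of \cite{Icarte18}, a robot earns a reward for delivering coffee. Suppose that its wheels slip, and that the reward is a rating by an employee who also reacts to the route in ways that no small machine captures. A small PRM may explain most of the variance of the ratings while none encodes them. We ask for a model that explains as much.
\end{example}

As in \cite{Dohmen22}, a \emph{policy} $\pi$ chooses each action from the preceding states and actions, without seeing rewards. Let $J(\pi)$ be its expected return.

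\begin{definition}[Controller and Coverage]
An \emph{$n$-state controller} is a policy with $n$ memory states. It draws its action from a distribution depending on the time, its memory and the current state. It then draws its new memory from a distribution depending on these and on the step taken.

If the run distribution of a policy $\pi$ has a density $w_\pi$ with respect to $\mu$, the \emph{coverage} of $\pi$ is $\|w_\pi\|^2$. Otherwise its coverage is infinite.
\end{definition}

When $w_\pi$ exists, $J(\pi)=\langle w_\pi,f\rangle$ and $\|w_\pi\|^2\le\max w_\pi$. An agent that simulates an $n$-state hypothesis PRM and follows a Markov policy on the product with the TMDP is an $n$-state controller.

One linear notion captures both PRMs and controllers.

\begin{definition}[Width]
A function $g$ on runs has \emph{width at most $n$} if, for all $t$ and $x$, the sections $v\mapsto g(uv)$ span a space of dimension at most $n$ as $u$ ranges over the prefixes of length $t$ that end in $x$.
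\end{definition}

Width is subadditive. For an $n$-state PRM, $f_H$ has width at most $n+1$, since each section is a constant plus a mixture of the expected future returns from the $n$ states. For an $n$-state controller, $w_\pi$ has width at most $n$, as one sees by summing over the memory state at time $t$.

\begin{definition}[Weighted Machine]
A \emph{weighted machine} of dimension $k$ consists of a row vector $\alpha$, a column vector $\alpha'$ and real $k\times k$ matrices $M_t(x,e)$. It computes
\[
g(\omega)=\alpha\,M_1(x_0,e_1)\cdots M_T(x_{T-1},e_T)\,\alpha' .
\]
\end{definition}

Dimensions add under linear combinations. The conditional expectations $\E[g\mid u]$ can be computed in polynomial time, by averaging the matrix products backwards from time $T$.

We call an algorithm \emph{efficient} if it succeeds with probability at least $1-\delta$, and its running time and number of forks are polynomial in $|X|$, $|A|$, $T$, $n$, $1/\epsilon$, $1/\delta$ and any further parameters named. Here $\epsilon,\delta\in(0,1)$. We count real arithmetic operations, with square roots and symmetric eigendecomposition as primitives of polynomial cost. We take $P$ to be known until Theorem~\ref{thm:unknown}.

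\section{An Excursus on Goldreich--Levin}

The algorithm of \cite{GL89,KM93} finds the parities that correlate with a bounded function $F$ on the cube. It processes one position at a time and keeps a list of parities $\chi$ on the suffix. The weight of $\chi$ is
\[
\E_u\big[(\E_v[F(uv)\chi(v)])^2\big]=\E_{u,v,v'}\big[F(uv)F(uv')\chi(v)\chi(v')\big],
\]
and the right side can be estimated from pairs of queries with a common prefix. Light parities are dropped. The weights sum to at most one, so the list stays short.

Parities do not suffice for automata. The function $(-1)^{z_1z_2+z_3z_4+\cdots}$ has an automaton of constant size, and all its Fourier coefficients are exponentially small. We therefore replace the list by a \emph{subspace} of functions of the suffix, chosen from the data. The weights become a matrix, of which we keep the heavy eigenvectors. These subspaces play the part of the experiments in $L^\star$.

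Two facts make this work. First, each basis is orthonormal by construction, however inaccurate the earlier estimates were. Its functions may take exponentially large values, but the estimator still has small variance. Second, the pieces discarded at different times are orthogonal, and a function of width $n$ meets each of them in at most $n$ directions per state. Errors therefore add over time instead of multiplying.

\section{Extracting Weighted Machines from Arbitrary Reward Signals}
\label{sec:algo}

The learner has two modes. They differ in a subspace $N_{t,x}\subseteq L^2(p_x)$ of functions of a single step, defined for $0\le t<T$.
\begin{itemize}
\item In \emph{prediction mode}, $N_{t,x}$ consists of all functions of mean zero if $t\ge1$, and of all functions if $t=0$.
\item In \emph{control mode}, $N_{t,x}$ consists of the functions of mean zero that depend only on the action.
\end{itemize}
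Let $\mathcal N_t$ be the space of functions $\omega\mapsto\varphi_u(e_{t+1})$, where $u=e_1\cdots e_t$ and $\varphi_u\in N_{t,x_t}$ is chosen freely for each $u$. For $t\ge1$ such functions have conditional mean zero given $u$, so the spaces $\mathcal N_t$ are mutually orthogonal. The learner searches in
\[
\G=\mathcal N_0\oplus\cdots\oplus\mathcal N_{T-1}.
\]
In prediction mode $\G=L^2(\mu)$, by the martingale difference decomposition. In control mode, $\G$ consists of the functions of mean zero whose conditional expectation changes only when the agent acts.

\subsection{The Sieve}

\begin{definition}[Extension]
\label{def:ext}
Suppose that for every $x'$ we have a space $U_{t+1,x'}\subseteq L^2(\mu_{t+1,x'})$ of functions of mean zero, with an orthonormal basis. The \emph{extension} $V_{t,x}\subseteq L^2(\mu_{t,x})$ is the span of the following functions of a suffix $ev$:
\begin{itemize}
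\item $\varphi(e)$, for $\varphi$ in an orthonormal basis of $N_{t,x}$;
\item $\one[e=e']\,\psi(v)/\sqrt{p_x(e')}$, for each step $e'=(a,x')$ from $x$ and each basis function $\psi$ of $U_{t+1,x'}$.
\end{itemize}
We write $b_{t,x}$ for the column vector of these functions.
\end{definition}

These functions are orthonormal; the two groups are orthogonal because each $\psi$ has mean zero. For $t\geq 1$ they all have mean zero, so the construction can be iterated. We identify $V_{t,x}$ with Euclidean space through $b_{t,x}$.

\begin{algo}[Sieve]
\label{alg:sieve}
The input is a function $F(\omega,r)\in[-1,1]$ that the learner can evaluate, a width $n$, and $\gamma,\delta\in(0,1)$. Put
\[
\theta=\frac{\gamma^2}{12\,n|X|T},\qquad D=|A||X|\Big(1+\frac1\theta\Big),\qquad S=\Big\lceil\frac{T|X|D^2}{\theta^2\delta}\Big\rceil .
\]
\begin{enumerate}
\item Set $U_{T,x}=\{0\}$ for all $x$.
\item For $t=T-1,\dots,1$, draw $S$ new forks at time $t$ and do the following for every $x$.
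\begin{enumerate}
\item Form the extension $V_{t,x}$.
\item Let $\widehat K_{t,x}$ be the symmetric part of the empirical estimate of
\[
K_{t,x}=\E\big[\one[x_t=x]\,F(uv,r)F(uv',r')\;b_{t,x}(v)\,b_{t,x}(v')^{\top}\big].
\]
\item Let $U_{t,x}\subseteq V_{t,x}$ be spanned by the eigenvectors of $\widehat K_{t,x}$ with eigenvalue above $2\theta$. Abort if its dimension exceeds $1/\theta$.
\end{enumerate}
\item Form $V_{0,x_0}$. From $S$ new episodes, compute the empirical estimate $\hat c$ of $c=\E[F(\omega,r)\,b_{0,x_0}(\omega)]$.
\item Return $d=\hat c^{\top}b_{0,x_0}/\|\hat c\|$, or $d=0$ if $\hat c=0$.
\end{enumerate}
\end{algo}

The bases are stored by their coefficients. Consider the vector formed by the constant $1$ and the basis of $U_{t,x}$. Its value at $ev$ is a known matrix, depending on $(t,x,e)$, times the value at $v$ of the corresponding vector for $U_{t+1,x'}$. Hence all bases can be evaluated in polynomial time, and $d$ is a weighted machine of dimension at most $1+1/\theta$.

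\subsection{Minimizing a Loss}

A \emph{loss} is a function $\ell(z,r)$ on $\R\times[0,1]$ that is convex and $1$-Lipschitz in $z$, is bounded at $z=0$, and can be evaluated by the learner. The \emph{risk} of $g$ is $\risk(g)=\E[\ell(g(\omega),r)]$.

\begin{algo}[Minimization]
\label{alg:min}
The input is a loss $\ell$, a width $n$, a radius $B\ge1$, and $\epsilon,\delta$. Put
\[
s=\frac\epsilon4,\qquad \gamma=\frac{\epsilon}{4B},\qquad \eta=\frac{\epsilon^2}{32B^2},\qquad I=\Big\lceil\frac1\eta\ln\frac{4B}{\epsilon}\Big\rceil .
\]
Start with $g_0=0$. For $i=0,\dots,I-1$, run the sieve with parameters $n,\gamma,\delta/I$ on
\[
F_i(\omega,r)=\frac{\ell(g_i(\omega)-s,r)-\ell(g_i(\omega)+s,r)}{2s},
\]
call its output $d_i$, and set $g_{i+1}=(1-\eta)g_i+\eta Bd_i$. Return $g_I$.
\end{algo}

The distribution of the forks does not depend on anything the learner has seen. All data can thus be collected in advance.

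\subsection{From Machines to Policies}

Let $g\in\G$ in control mode. Put $w=1+g$ and $w(u)=\E[w\mid u]$, so that $w(u)=1$ for the empty prefix. By the definition of $\G$, the value $w(ue)$ depends on $e=(a,x')$ only through $a$. We write it as $w(u,a)$. If $u$ ends in $x$, then
\begin{equation}
\label{eq:mart}
\sum_a\beta(a\mid x)\,w(u,a)=w(u).
\end{equation}
Thus $w$ behaves like the density of a policy, except that it may be negative. Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

\begin{definition}[Rounded Policy]
\label{def:round}
The \emph{rounded policy} of $g$ is
\[
\hat\pi(a\mid u)=\frac{\beta(a\mid x)\,w(u,a)_+}{Z(u)},\qquad Z(u)=\sum_{a}\beta(a\mid x)\,w(u,a)_+ .
\]
It follows $\beta$ wherever this expression is undefined.
\end{definition}

If $g$ is a weighted machine, these probabilities can be computed in polynomial time without access to the reward.

\section{Correctness, Inference, \& Control}

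We first show that the sieve matches the correlation of every function of small width. We then derive the guarantees for prediction and for control, and finally dispense with knowledge of $P$.

For $1\le t<T$, let $W_{t,x}$ be the orthogonal complement of $U_{t,x}$ in $V_{t,x}$. Let $\mathcal U_t$ be the space of functions on runs whose section after each prefix of length $t$ lies in $U_{t,x}$, where $x$ is the last state of the prefix. Define $\mathcal V_t$ and $\mathcal W_t$ in the same way.

\begin{lemma}
\label{lem:decomp}
There is an orthogonal decomposition $\G=\mathcal V_0\oplus\mathcal W_1\oplus\cdots\oplus\mathcal W_{T-1}$.
\end{lemma}
\begin{proof}
Definition~\ref{def:ext} gives $\mathcal V_t=\mathcal N_t\oplus\mathcal U_{t+1}$, and for $t\ge1$ we have $\mathcal V_t=\mathcal U_t\oplus\mathcal W_t$. Both sums are orthogonal. We claim that
\[
\mathcal N_t\oplus\cdots\oplus\mathcal N_{T-1}=\mathcal V_t\oplus\mathcal W_{t+1}\oplus\cdots\oplus\mathcal W_{T-1}
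\]
orthogonally. This holds for $t=T-1$ because $\mathcal U_T=\{0\}$. To pass from $t$ to $t-1$, add the orthogonal summand $\mathcal N_{t-1}$ to both sides and use $\mathcal N_{t-1}\oplus\mathcal V_t=\mathcal V_{t-1}\oplus\mathcal W_t$.
\end{proof}

\begin{theorem}
\label{thm:sieve}
In either mode, with probability at least $1-\delta$, the sieve returns $d\in\G$ with $\|d\|\le1$ such that
\[
\E[F(\omega,r)\,d(\omega)]\;\ge\;\E[F(\omega,r)\,g(\omega)]-\gamma
\]
for every $g\in\G$ of width at most $n$ with $\|g\|\le1$.
\end{theorem}
\begin{proof}
\emph{The estimates are accurate.}
Condition on the data used before time $t$ is processed. This fixes $b=b_{t,x}$, which has at most $D$ entries. Given $x_t=x$, the suffixes $v$ and $v'$ are independent with distribution $\mu_{t,x}$. By orthonormality and $|F|\le1$, the expected squared Frobenius norm of one sample of $K_{t,x}$ is at most
\[
\E_{\mu_{t,x}}\|b(v)\|^2\cdot\E_{\mu_{t,x}}\|b(v')\|^2\le D^2 .
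\]
As $K_{t,x}$ is symmetric, $\E\|\widehat K_{t,x}-K_{t,x}\|_{\mathrm F}^2\le D^2/S$. Likewise $\E\|\hat c-c\|^2\le D/S$. There are at most $T|X|$ estimates. By Markov's inequality, with probability at least $1-\delta$ every estimate that is made has error at most $\theta$. Assume this from now on.

\emph{The sieve does not abort.}
On the event $x_t=x$, let
\[
m=\E[F(uv,r)\,b(v)\mid u,\xi_t].
\]
The two branches of a fork are independent and identically distributed given $(u,\xi_t)$, so
\begin{equation}
\label{eq:K}
K_{t,x}=\E\big[\one[x_t=x]\,mm^{\top}\big].
\end{equation}
The entries of $b(v)$ remain orthonormal given $(u,\xi_t)$. Bessel's inequality gives $\|m\|\le1$. Hence $K_{t,x}$ is positive semidefinite with trace at most $1$. Every unit vector $y\in U_{t,x}$ has $y^\top K_{t,x}y>\theta$, and so $\dim U_{t,x}\le1/\theta$. For the discarded directions we have
\begin{equation}
\label{eq:light}
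y^\top K_{t,x}\,y\le3\theta\qquad\text{for all unit vectors }y\in W_{t,x}.
\end{equation}

\emph{The discarded directions contribute little.}
Let $g$ be as in the statement. Write $g=g^{0}+g^{1}+\dots+g^{T-1}$ according to Lemma~\ref{lem:decomp}, and fix $t\ge1$ and $x$. Since $\mu(uv)=\mu(u)\mu_{t,x}(v)$ for prefixes $u$ ending in $x$, orthogonal projection onto $\mathcal W_t$ acts separately on each section. Thus $g^{t}(uv)=z(u)^\top b(v)$, where $z(u)\in W_{t,x}$ is the projection of the section of $g$ after $u$.

By the width bound, the vectors $z(u)$ span a subspace of $W_{t,x}$ of dimension at most $n$. Let $\Pi$ be the orthogonal projection onto this subspace, and put $\sigma_{t,x}^2=\E[\one[x_t=x]\,\|z(u)\|^2]$. The Cauchy--Schwarz inequality, \eqref{eq:K} and \eqref{eq:light} give
\begin{align*}
\E\big[\one[x_t=x]\,F\,g^{t}\big]
&=\E\big[\one[x_t=x]\,z(u)^\top\Pi m\big]\\
&\le\sigma_{t,x}\sqrt{\operatorname{tr}(\Pi K_{t,x})}\;\le\;\sigma_{t,x}\sqrt{3n\theta}.
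\end{align*}
By orthogonality, $\sum_{t,x}\sigma_{t,x}^2=\sum_{t\ge1}\|g^{t}\|^2\le1$. A second use of Cauchy--Schwarz yields
\[
\sum_{t\ge1}\E[Fg^{t}]\le\sqrt{3n\theta\,|X|T}=\gamma/2 .
\]

\emph{The retained directions are handled well.}
We have $\E[Fg^{0}]\le\|c\|$, because $g^0\in\mathcal V_0$ has norm at most one. On the other hand,
\[
\E[Fd]\ge\|\hat c\|-\theta\ge\|c\|-2\theta\ge\|c\|-\gamma/2 .
\]
Together these bounds prove the inequality. Finally, $d\in\mathcal V_0\subseteq\G$ and $\|d\|\le1$.
\end{proof}

Functions of small width do not form a convex set. The next result shows that we can nevertheless compete with them for every convex loss.

\begin{theorem}
\label{thm:loss}
In either mode, Algorithm~\ref{alg:min} is efficient, with $B$ as a further parameter. It returns a weighted machine $g\in\G$ with $\|g\|\le B$ such that
\[
\risk(g)\le\risk(g^*)+\epsilon
\]
for every $g^*\in\G$ of width at most $n$ with $\|g^*\|\le B$. The dimension of $g$ is $O\big(n|X|T\,(B/\epsilon)^4\log(4B/\epsilon)\big)$.
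\end{theorem}
\begin{proof}
Let $\ell_s(z,r)$ be the average of $\ell(\cdot,r)$ over $[z-s,z+s]$, and let $\risk_s$ be its risk. The function $\ell_s$ is convex in $z$ and differs from $\ell$ by at most $s/2$. Its derivative is bounded by $1$ and is $(1/s)$-Lipschitz. The function $F_i$ is the negative of this derivative at $g_i(\omega)$, so it is a valid input to the sieve.

With probability at least $1-\delta$, all $I$ calls succeed. Each $g_i$ lies in $\G$ and has norm at most $B$. Fix $g^*$ and put $\Delta_i=\risk_s(g_i)-\risk_s(g^*)$. Theorem~\ref{thm:sieve} applied to $g^*/B$, followed by convexity, gives
\[
\E[F_i\,(Bd_i-g_i)]\ge\E[F_i\,(g^*-g_i)]-B\gamma\ge\Delta_i-B\gamma .
\]
By the Lipschitz bound on the derivative and $\|Bd_i-g_i\|\le2B$,
\[
\Delta_{i+1}\le\Delta_i-\eta(\Delta_i-B\gamma)+\frac{2\eta^2B^2}{s}=(1-\eta)\Delta_i+\frac{\eta\epsilon}{2}.
\]
Since $\Delta_0\le\|g^*\|\le B$, we obtain $\Delta_I\le(1-\eta)^IB+\epsilon/2\le3\epsilon/4$. Passing from $\risk_s$ back to $\risk$ costs at most $s=\epsilon/4$. The output is a combination of $I$ machines of dimension at most $1+1/\theta$, and $I$, $D$ and $S$ are polynomially bounded.
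\end{proof}

Our first main result follows by choosing the loss.

\begin{theorem}[Inference]
\label{thm:infer}
Let $p\in\{1,2\}$. There is an efficient algorithm that, for every TMDP, outputs a predictor $h$ such that
\[
\E|h(\omega)-r|^p\;\le\;\inf_{g^*}\E|g^*(\omega)-r|^p+\epsilon .
\]
The infimum is over all $[0,1]$-valued functions of width at most $n+1$, which include $f_H$ for every $n$-state PRM $H$. The predictor is a weighted machine with its output clipped to $[0,1]$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:loss} in prediction mode, with $B=1$, width $n+1$ and accuracy $\epsilon/2$. For $p=1$ use the loss $|z-r|$. For $p=2$ use the loss that equals $(z-r)^2/2$ when $|z-r|\le1$, and $|z-r|-1/2$ otherwise. Clipping $z$ to $[0,1]$ increases neither loss, and for $z\in[0,1]$ the loss equals $|z-r|^p/p$.
\end{proof}

For $p=2$ the guarantee gives $\|h-f\|^2\le\inf_H\|f_H-f\|^2+\epsilon$. If the signal does come from an $n$-state PRM, then $\|h-f\|^2\le\epsilon$. One may also let $r$ indicate that a given reward is paid at a given time. Under a PRM the probability of this event has width at most $n$, so the individual reward distributions are learned in the same sense.

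Our second main result uses the same algorithm to search over densities of policies.

\begin{theorem}[Control]
\label{thm:control}
There is an efficient algorithm, with $C\ge2$ as a further parameter, that for every TMDP outputs a policy $\hat\pi$ such that
\[
J(\hat\pi)\;\ge\;J(\pi)-\epsilon
\]
for every $n$-state controller $\pi$ of coverage at most $C$. The policy $\hat\pi$ has coverage at most $C$ and can be executed in polynomial time.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:loss} in control mode, with $B=\sqrt{C-1}$, width $n+1$ and
\[
\ell(z,r)=\max\{-r(1+z),\,-(1+z)\}=-r\,(1+z)_++(1+z)_- .
\]
This function is convex and $1$-Lipschitz in $z$. Let $g$ be the output, let $w=1+g$, and let $\hat\pi$ be the rounded policy of $g$.

\emph{Controllers are competitors.}
Let $\pi$ be as in the statement, and let $\pi(a\mid u)$ be its conditional action probabilities given the prefix $u$. The density $w_\pi(u)=\E[w_\pi\mid u]$ of a prefix satisfies, for $e=(a,x')$,
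\[
w_\pi(ue)-w_\pi(u)=w_\pi(u)\Big(\frac{\pi(a\mid u)}{\beta(a\mid x)}-1\Big).
\]
The right side is a function of $a$ with mean zero, because finite coverage forces $\pi(\cdot\mid u)$ to be supported on the support of $\beta(\cdot\mid x)$ whenever $w_\pi(u)>0$. Hence $g^*=w_\pi-1$ lies in $\G$. It has width at most $n+1$ and norm at most $B$. Since $w_\pi\ge0$, we have $\risk(g^*)=-J(\pi)$. Therefore $-\risk(g)\ge J(\pi)-\epsilon$.

\emph{Rounding loses nothing further.}
Let $q$ be the density of $\hat\pi$. We show by induction that $q(u)\le w(u)_+$ for every prefix $u$. Both sides equal $1$ for the empty prefix. If $q(u)=0$, then $q(ue)=0$. Otherwise \eqref{eq:mart} gives $Z(u)\ge w(u)\ge q(u)>0$, and so
\[
q(ue)=q(u)\,\frac{w(u,a)_+}{Z(u)}\le w(ue)_+ .
\]
On complete runs, $w_+-q$ is thus nonnegative. Its mean is $\E[w_+]-1=\E[w_-]$. As $f\le1$,
\[
J(\hat\pi)=\E[qf]\ge\E[w_+f]-\E[w_-]=-\risk(g).
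\]
Finally, $\|q\|^2\le\|w\|^2=1+\|g\|^2\le C$.
\end{proof}

When the mean return is close to that of an ordinary reward machine, the bound on the memory of the competitor can be dropped.

\begin{corollary}
\label{cor:all}
Suppose that $\|f-f_H\|\le\kappa$ for some unknown deterministic $n$-state machine $H$. An efficient algorithm, with $C\geq 2$ as a further parameter, finds $\hat\pi$ such that $J(\hat\pi)\ge J(\pi)-3\kappa\sqrt C-2\epsilon$ for every policy $\pi$ with $\max w_\pi\le C$.
\end{corollary}
\begin{proof}
Let $\tilde\pi$ follow $\beta$ for the whole episode with probability $\epsilon$, and $\pi$ otherwise. Then $J(\tilde\pi)\ge J(\pi)-\epsilon$, and all prefix densities of $\tilde\pi$ lie in $[\epsilon,C]$. Let $k_t$ be the density at time $t$, rounded down to an integer power of $1+1/T$. Let $y_t$ be the state of $H$, and put $s_t=(x_t,y_t,k_t)$.

Define a controller $\pi'$ with memory $(y_t,k_t)$. It draws $(a_{t+1},k_{t+1})$ from their conditional distribution given $s_t$ under $\tilde\pi$, and updates $y_t$ as $H$ does. It has $O(nT\log(C/\epsilon))$ states. Under both policies, $x_{t+1}$ has distribution $P(x_t,a_{t+1},\cdot)$ given $(s_t,a_{t+1},k_{t+1})$. By induction, $(s_t,e_{t+1})$ has the same distribution under both. Hence $\langle w_{\pi'},f_H\rangle=\langle w_{\tilde\pi},f_H\rangle$.

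For $s=(x,y,k)$, the rounding gives
\[
\Pr\nolimits_{\tilde\pi}[a_{t+1}=a,\,k_{t+1}=k'\mid s_t=s]
\le\Big(1+\frac1T\Big)\frac{k'}{k}\,\beta(a\mid x)\,\Pr\nolimits_\mu[k_{t+1}=k'\mid s_t=s,\,a_{t+1}=a].
\]
Multiply these inequalities along a fixed run and sum over $k_1,\dots,k_T$. Since $k_0=1$ and $k_T\le C$, we get $w_{\pi'}\le(1+1/T)^TC\le3C$. Consequently
\[
J(\pi')\ge J(\tilde\pi)-\kappa\big(\|w_{\pi'}\|+\|w_{\tilde\pi}\|\big)\ge J(\tilde\pi)-3\kappa\sqrt C .
\]
Now apply Theorem~\ref{thm:control} with coverage $3C$ and the number of states of $\pi'$.
\end{proof}

The transition probabilities were used to construct orthonormal bases and conditional expectations. Estimates of them suffice.

\begin{theorem}
\label{thm:unknown}
If $P$ is unknown, Theorem~\ref{thm:infer} still holds. So does the bound on $J(\hat\pi)$ in Theorem~\ref{thm:control} for all $n$-state controllers with $\max w_\pi\le C$, and hence so does Corollary~\ref{cor:all}.
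\end{theorem}
\begin{proof}
Draw $S'$ episodes. Estimate $P(x,a,\cdot)$ by the empirical distribution of the successors of $(x,a)$, using its first occurrence in each episode. Send pairs that never occur to a new absorbing state $\bot$, and give return $0$ to runs that reach it. Keeping the reward mechanism otherwise unchanged defines a TMDP $\widehat M$ with known transitions and run distribution $\hat\mu$.

Let $\mathrm{err}(x,a)$ be the total variation error of the estimate, with $\mathrm{err}(\bot,a)=0$. Put $\zeta=\E_\mu\sum_t\mathrm{err}(x_{t-1},a_t)$. If $(x,a)$ occurs in an episode with probability $\rho>0$, its number of samples $j$ is binomial with parameters $S'$ and $\rho$. Hence
\[
\E[\mathrm{err}(x,a)]\le\E\sqrt{2|X|/(j+1)}\le\sqrt{2|X|/(S'\rho)} .
\]
The pair occurs at most $T\rho$ times per episode on average, so $\E[\zeta]\le T|X||A|\sqrt{2|X|/S'}$. A polynomial $S'$ therefore makes $\zeta$ smaller than any prescribed inverse polynomial, with probability at least $1-\delta/3$.

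Run the learner for $\widehat M$ on forks of the true TMDP, aborting if a step is impossible in $\widehat M$. Couple the two processes, including their private states, until a transition differs. This shows that episodes are within $\zeta$ in total variation, and forks within $2\zeta$. If the learner uses $Q$ forks, its guarantee for $\widehat M$ thus fails with additional probability at most $2Q\zeta$. The number $Q$ does not depend on $S'$.

It remains to transfer the guarantee. Every run of $\widehat M$ that avoids $\bot$ is a true run. Extend a competing predictor by $0$ on runs that reach $\bot$, which preserves the width bound, and extend $h$ by $0$ on runs that are impossible in $\widehat M$. The error of each differs by at most $\zeta$ between the two processes.

Let a competing controller follow $\beta$ at $\bot$. Its density on any run of $\widehat M$ equals its true density on some prefix, and so is at most $C$. Both it and $\hat\pi$ then have coverage at most $C$ in $\widehat M$. For a policy with this property and density $\hat w$, the coupling fails with probability at most
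\[
\sum_t\E_{\hat\mu}[\hat w\cdot\mathrm{err}(x_{t-1},a_t)]\le\sum_t\sqrt{C\,\E_{\hat\mu}[\mathrm{err}(x_{t-1},a_t)]}\le T\sqrt{2C\zeta}.
\]
This bounds the difference between its values in the two processes. Running the learner with $\epsilon/2$ and $\delta/3$, and taking $S'$ large enough, completes the proof.
\end{proof}

Two standard examples show that the remaining requirements are needed.

\emph{Forks.} Let the transitions be fair coin flips that ignore the action. Let $r$ be a secret parity of the flips, negated with probability $1/4$. This signal has a PRM with $O(T)$ states, and an unforked episode is exactly a noisy parity sample. A predictor with $\|h-f\|^2\le\epsilon$ gives the parity on all but a $16\epsilon$ fraction of inputs. So Theorem~\ref{thm:infer} without forks would learn parity with noise in polynomial time (compare \cite{Kearns94}).

\emph{Coverage.} Take one state, two actions and uniform $\beta$, and pay $1$ for a single secret action sequence. A one-state controller earns $1$ with coverage $C=2^T$. If the secret is uniform, a learner that has seen the returns of $j$ runs earns at most $(j+1)/C$ in expectation. So Theorem~\ref{thm:control} requires $\Omega(C)$ episodes.

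\section{Consequences for Learning with Membership Queries}

Let words in $\Sigma^T$ be drawn from a known Markov chain, which may depend on the position. The uniform distribution is an example. The learner can query an \emph{arbitrary} function $\Sigma^T\to\{0,1\}$. For a class of Boolean functions, $\opt$ denotes the least probability with which a member disagrees with this function.

This is a TMDP with one action, whose states are pairs of a position and a letter. A fork amounts to two membership queries. Let $\mathcal C_n$ be the class of Boolean functions of width at most $n$. It contains all $n$-state deterministic finite automata, all width-$n$ branching programs that read the letters once in the given order, and all decision trees with $n$ leaves.

\begin{theorem}
\label{thm:dfa}
With non-adaptive membership queries and time polynomial in $n$, $k$, $T$, $|\Sigma|$, $1/\epsilon$ and $1/\delta$, one can find with probability at least $1-\delta$ a classifier whose error is at most
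\begin{enumerate}
\item $\opt+\epsilon$, for the class $\mathcal C_n$;
\item $2k\cdot\opt+\epsilon$, for the class of intersections of $k$ members of $\mathcal C_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use only that $r\in\{0,1\}$. For the first part, Theorem~\ref{thm:infer} with $p=1$ gives $h$ with $\E|h-r|\le\opt+\epsilon/2$. If $\lambda$ is uniform in $[0,1]$, the expected error of $\one[h>\lambda]$ is $\E|h-r|$. Thresholds have VC dimension one, so the best $\lambda$ on a new sample of polynomial size is within $\epsilon/2$ of the best overall, with high probability.

For the second part, let $c_1\wedge\dots\wedge c_k$ have error $\opt$, and put
\[
g^*=1-2\sum_{i=1}^k(1-c_i).
\]
This function has width at most $kn+1$, and $|g^*|\le2k-1$. It equals $1$ on the intersection and is at most $-1$ elsewhere. Take the hinge loss $\ell(z,r)=(1-(2r-1)z)_+$. The loss of $g^*$ is zero when the intersection agrees with $r$, and at most $2k$ otherwise. Theorem~\ref{thm:loss} in prediction mode, with $B=2k$, gives $g$ with $\risk(g)\le2k\cdot\opt+\epsilon$. Every mistake of $\one[g>0]$ incurs loss at least $1$.
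\end{proof}

The second part learns a conjunction of $k$ regular tasks in polynomial time, although its minimal automaton may have $n^k$ states. Some restriction on the distribution is needed in the first part. Membership queries do not help distribution-free agnostic learning \cite{Feldman09}, and learning automata without them is cryptographically hard \cite{KV94}.

The theorem also applies to concepts that are only close to small machines.

\begin{theorem}
\label{thm:half}
Consider a known product distribution on $\R^T$. Suppose each marginal either has support of polynomial size, or is continuous with an efficient sampler and computable quantiles. With non-adaptive membership queries to an arbitrary measurable Boolean function, and in time polynomial in $T$, $k$, $1/\epsilon$ and $1/\delta$, one can reach with probability at least $1-\delta$
\begin{enumerate}
\item error $\opt+\epsilon$ for the class of all halfspaces;
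\item error $2k\cdot\opt+\epsilon$ for the class of intersections of $k$ halfspaces.
\end{enumerate}
This covers the uniform distribution on $\{0,1\}^T$ and the standard Gaussian.
\end{theorem}
\begin{proof}
Let $q=\lceil8Tk^2/\epsilon\rceil$, with $k=1$ for the first part. Split each continuous coordinate into $q$ intervals of equal probability, and treat the interval as the letter. For a discrete coordinate, the letter is its value. The exact coordinates form the private state of the reward mechanism. A fork is then a pair of queries at random points that share their first $t$ coordinates. We show that every halfspace agrees, outside probability $2T/q$, with a Boolean function of the letters of width at most $q+1$.

First replace the continuous coordinates, one at a time, by fixed representatives of their intervals. With the other coordinates fixed, a halfspace is monotone in the remaining one, so it is non-constant on at most one interval. Each replacement therefore changes its value with probability at most $1/q$. The result has the form $\one[\sum_t\phi_t(z_t)\ge0]$, with independent letters $z_t$.

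Next we round the partial sums, following \cite{MZ13,GKM12}. Let
\[
G_t(y)=\Pr\Big[y+\sum_{j>t}\phi_j(z_j)\ge0\Big].
\]
Group the real numbers $y$ into at most $q+1$ classes by the value of $\lfloor qG_t(y)\rfloor$, and fix a representative of each class. Consider the program that starts from $0$ and, at time $t$, adds $\phi_t(z_t)$ and moves to the representative of the result. It accepts if its final value is nonnegative, and it has width at most $q+1$. The events defining $G_t(y)$ are nested as $y$ varies, and they do not depend on the prefix. If the roundings are introduced in order of time, each thus changes the outcome with probability at most $1/q$.

Replacing each of $k$ halfspaces in this way increases $2k\cdot\opt$ by at most $4Tk^2/q\le\epsilon/2$. The proof of Theorem~\ref{thm:dfa} allows $r$ to be random given the letters, so we can apply it with $n=q+1$ and accuracy $\epsilon/2$.
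\end{proof}

\section{Conclusion}

A reward signal need not come from a machine for finite-state structure to be exploited. Forked episodes suffice to match, in polynomial time, the predictions of the best small PRM and the value of the best small covered controller. The same procedure gives polynomial-time agnostic query learners for automata and halfspaces.

The results have limits. The learned model is a weighted machine and may be harder to interpret than a PRM. Its predictions are accurate on average under the exploration policy, and the competing policies do not observe rewards. The polynomials have high degree, and we have not tested the method experimentally. Reducing the degree, and allowing policies that react to rewards within an episode, are natural next problems.

\end{document}
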